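# The complete Venn diagram of $GSDD_1^+$ matrices and their iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a matrix with nonzero diagonal that has both dominant and non-dominant rows, the $SDD_k$, $GSDD_1$ and $GSDD_1^+$ tests are built from two operations on a scaling vector: a Jacobi sweep and multiplication by a scalar. Every finite schedule of these operations defines a subclass of H-matrices. The named classes coincide with particular schedules on matrices in which each dominant row has a nonzero entry in a non-dominant column. We determine all inclusions between finite intersections and finite unions of the schedule classes. The schedules failed by a matrix form either the set of all schedules or a finite nonempty down-set of an explicit partial order, and every such set occurs for a nonsingular M-matrix. Each non-inclusion between two classes occurs in every order $n\ge6$. Deciding whether a matrix passes some schedule with a given number $k\le n$ of sweeps is NP-complete, although one linear program recognizes a subclass of H-matrices containing all $2^{k+1}$ of these classes.

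*Mathematics subject classification (2020):* 15B48, 15A45, 65F10, 68Q17.

*Keywords and phrases:* H-matrices, $GSDD_1^+$ matrices, $GSDD_1$ matrices, $SDD_k$ matrices, scaling matrices, inclusion order.

## 1. Introduction

Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and $[0,k]=\{0,1,\dots,k\}$. For $M=(m_{ij})\in\mathbb C^{n\times n}$ with nonzero diagonal entries, put

$$r_i(M)=\sum_{j\ne i}|m_{ij}|,\qquad N_1=\{i:|m_{ii}|\le r_i(M)\},\qquad N_2=\{i:|m_{ii}|>r_i(M)\}.$$

The matrix is strictly diagonally dominant (SDD) if $N_1=\emptyset$. Its comparison matrix $\mu(M)$ has diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$. We call $M$ an H-matrix if $\mu(M)d>0$ for some vector $d>0$, that is, if $M\operatorname{diag}(d)$ is SDD. An H-matrix with $M=\mu(M)$ is a nonsingular M-matrix [1].

Let $\mathcal P$ be the set of square matrices with nonzero diagonal for which $N_1$ and $N_2$ are both nonempty. For $M\in\mathcal P$, $i,t\in N_2$ and $j\in N_1$, define

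$$B_{it}=\frac{|m_{it}|}{|m_{ii}|}\ \ (t\neq i),\qquad B_{ii}=0,\qquad b_i=\sum_{s\in N_1}\frac{|m_{is}|}{|m_{ii}|},$$

$$a_j=(|m_{jt}|)_{t\in N_2},\qquad c_j=|m_{jj}|-\sum_{s\in N_1\setminus\{j\}}|m_{js}|.$$

Then

$$B\mathbf 1+b<\mathbf 1. \tag{1}$$

Let $\mathcal P^+$ consist of the matrices in $\mathcal P$ with $b>0$. It contains every matrix in $\mathcal P$ without zero entries.

Many subclasses of H-matrices have been introduced because they provide an explicit scaling vector $d$, and hence bounds for inverses and for linear complementarity problems. We recall those that concern us, with each row $i\in N_2$ divided by $|m_{ii}|$.

**DEFINITION 1.** [9, 12] Let $u^{(0)}=\mathbf 1$ and $u^{(k)}=Bu^{(k-1)}+b$. A matrix $M\in\mathcal P$ is an $SDD_k$ matrix if $a_j^Tu^{(k)}<c_j$ for all $j\in N_1$.

**DEFINITION 2.** For $M\in\mathcal P$, consider the inequalities

$$((I-B)x)_i\,c_j>b_i\,a_j^Tx,\qquad i\in N_2,\ j\in N_1. \tag{2}$$

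The matrix $M$ is called

- an $N_2$-$SDD$ matrix if (2) holds for $x=\mathbf 1$ (the $S$-$SDD$ condition [2] with $S=N_2$);
- a $GSDD_1$ matrix [3] if (2) and $(I-B)x>0$ hold for $x=B\mathbf 1+b$;
- a $GSDD_1^+$ matrix [4] if (2) holds for $x=\kappa_0B\mathbf 1+b$, where $\kappa_0=\max_i b_i/(1-(B\mathbf 1)_i)$.

Thus Geng, Sun, Wang and Zhao [4] obtain $GSDD_1^+$ from $GSDD_1$ by inserting one scalar factor $\kappa_0<1$. The factor makes the vector $x$ smaller, which should help, and yet they report that neither class contains the other. Such a factor can be inserted before or after any of $k$ successive sweeps. This leads to our question: *which of the resulting tests imply which others, singly or in combination?*

The closest general results are those of Kolotilina. She studied $GSDD_1$ matrices together with the $GSDD_1^*$ and $SD$-$SDD$ matrices [6]. She showed that the $S$-$SDD$, $SDD_k$ and $GSDD_1$ classes all lie in the class of SSDD matrices, which is defined by a Schur complement [7]. She later placed the parametrized families $S$-$SDD_k(\sigma)$ and $S$-$GSDD_k(\sigma)$ in that class as well [8]. The scalar step is also known in dynamic programming, as the projective operator of Shlakhter, Lee, Khmelev and Jaber [10], who apply it after every sweep. As far as we know, the dependence of the test on the positions of the scalar steps has not been determined. We determine it completely: apart from one elementary monotonicity rule, there is no inclusion between finite intersections and finite unions of these classes.

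Section 2 defines the classes and proves the monotonicity rule. Section 3 shows that every other inclusion between two classes fails in each order $n\ge6$. Section 4 contains the main result, Theorem 3, which lists all possible patterns of membership. Section 5 shows that choosing a successful schedule is NP-complete, and gives a common enlargement of the classes with a bound for the inverse.

## 2. Schedules and scaling matrices

Fix $M\in\mathcal P$. By (1), $\rho(B)<1$, so $(I-B)^{-1}\ge0$. Put

$$x^*=(I-B)^{-1}b,\qquad V=\{x\in\mathbb R^{N_2}:(I-B)x\ge b\}.$$

Then $\mathbf 1\in V$, and $x\ge x^*\ge0$ for all $x\in V$. On $V$ define the *sweep* $J$ and the *rescaling* $K$ by

$$Jx=Bx+b,\qquad Kx=\kappa(x)x,\qquad \kappa(x)=\max_{i:\,b_i>0}\frac{b_i}{((I-B)x)_i},$$

with $\kappa(x)=0$ if $b=0$. We say that $M$ *passes at* $x\in V$ if

$$a_j^Tx<c_j\qquad\text{for all } j\in N_1. \tag{3}$$

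The following facts are known in a more general setting [10].

**LEMMA 1.** *For $x\in V$, the vectors $Jx$ and $Kx$ lie in $V$, and $Jx\le x$, $Kx\le x$. The map $J$ is order preserving, and $K(Kx)=Kx$.*

*Proof.* We have $x-Jx=(I-B)x-b\ge0$ and $(I-B)Jx-b=B((I-B)x-b)\ge0$. The map $J$ preserves order because $B\ge0$. The number $\kappa(x)$ is the least $\kappa\ge0$ with $\kappa x\in V$, which gives the assertions about $K$. □

Since repeating $K$ has no effect, every finite composition of $J$ and $K$ has the following form.

**DEFINITION 3.** A *schedule* is a pair $\sigma=(k,S)$ with $k\ge0$ and $S\subseteq[0,k]$. Start from $\mathbf 1$. At each time $t=0,1,\dots,k$, first apply $K$ if $t\in S$, and then apply $J$ if $t<k$. Denote the result by $x_\sigma$. The class $\mathcal C_\sigma$ consists of the matrices in $\mathcal P$ that pass at $x_\sigma$. The *failure set* of $M$ is

$$\Phi(M)=\{\sigma:M\notin\mathcal C_\sigma\}.$$

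**REMARK 1.** For $x\in V$, condition (2) implies that $M$ passes at $Kx$. If $b>0$, then $(I-B)x>0$ and the two conditions are equivalent. Since $\kappa_0=\kappa(\mathbf 1)$, we have the following identifications on $\mathcal P^+$.

| Class | Vector | Schedule |
|---|---|---|
| $N_2$-$SDD$ | $K\mathbf 1$ | $(0,\{0\})$ |
| $SDD_k$ | $J^k\mathbf 1$ | $(k,\emptyset)$ |
| $GSDD_1$ | $KJ\mathbf 1$ | $(1,\{1\})$ |
| $GSDD_1^+$ | $KJK\mathbf 1$ | $(1,\{0,1\})$ |

On all of $\mathcal P$, each named class is contained in the corresponding $\mathcal C_\sigma$. All matrices constructed below belong to $\mathcal P^+$.

**DEFINITION 4.** Write $S\sqsubseteq T$ if $S$ is an initial segment of $T$, that is, $S\subseteq T$ and every element of $T\setminus S$ exceeds every element of $S$. Order the schedules by

$$(k,S)\preceq(l,T)\quad\Longleftrightarrow\quad k\le l\ \text{ and }\ S\sqsubseteq T.$$

A set $\mathcal I$ of schedules is a *down-set* if $\sigma\preceq\tau\in\mathcal I$ implies $\sigma\in\mathcal I$.

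In words, one moves up in this order by adding sweeps at the end, or by adding rescalings after the last existing rescaling.

**THEOREM 1.** *Let $M\in\mathcal P$.*

(i) *If $M$ passes at some $x\in V$, then $M$ is an H-matrix.*

(ii) *If $\sigma\preceq\tau$, then $x_\tau\le x_\sigma$. Hence $\mathcal C_\sigma\subseteq\mathcal C_\tau$.*

(iii) *The set $\Phi(M)$ is a nonempty down-set. It is finite if $M$ passes at $x^*$, and otherwise it contains every schedule.*

*Proof.* (i) We use the scaling of [4, Theorem 3]. Let $d$ equal $1$ on $N_1$ and $x+\varepsilon\mathbf 1$ on $N_2$, where $\varepsilon>0$. By (1),

$$(I-B)(x+\varepsilon\mathbf 1)-b\ge\varepsilon(I-B)\mathbf 1>0,$$

so $\mu(M)d$ is positive on $N_2$. By (3), it is positive on $N_1$ when $\varepsilon$ is small.

(ii) Let $\sigma=(k,S)$ and $\tau=(l,T)$. Put $s=\max S$, and let $x$ be the vector just after the rescaling at time $s$. If $S=\emptyset$, put $s=0$ and $x=\mathbf 1$. Both schedules reach $x$, and $x_\sigma=J^{k-s}x$. The vector $x_\tau$ is obtained from $x$ by $l-s$ sweeps and some rescalings. By Lemma 1, if $x'\in V$ and $x'\le J^px$, then $Kx'\le J^px$ and $Jx'\le J^{p+1}x$. Therefore $x_\tau\le J^{l-s}x\le J^{k-s}x$.

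(iii) By (ii), $\Phi(M)$ is a down-set. It contains $(0,\emptyset)$, since $c_j\le a_j^T\mathbf 1$ for $j\in N_1$. The remaining assertions follow from

$$x^*\le x_{(k,S)}\le J^k\mathbf 1=x^*+B^k(\mathbf 1-x^*)\longrightarrow x^*\qquad(k\to\infty).\qquad\square$$

Passing at $x^*$ means that the Schur complement of the $N_2$ block in $\mu(M)$ has positive row sums. Thus the union of the classes $\mathcal C_\sigma$ is described by the Schur complement condition of [7].

The map $K$ is not order preserving, and a rescaling applied too early can do lasting harm. One reason is that it can disable all later rescalings.

**REMARK 2.** Suppose that $b>0$ and $|N_2|\le2$. After a rescaling, the residual $(I-B)x-b$ has a zero coordinate. A sweep multiplies the residual by $B$, which has zero diagonal, so a zero coordinate persists. Hence every rescaling after the first has factor $1$.

**EXAMPLE 1.** For $5/2<\gamma\le8$, consider

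$$M_1=\begin{pmatrix}\gamma&-4&-4\\-1&10&-4\\-1&-2&4\end{pmatrix}.$$

Here $N_1=\{1\}$ and $J\mathbf 1=(1/2,3/4)^T$. Also $KJ\mathbf 1=(1/4,3/8)^T=x^*$, with $a_1^Tx^*=5/2$. So $M_1$ is a $GSDD_1$ matrix.

On the other hand, $K\mathbf 1=(1/2,1/2)^T$. If $0\in S$, Remark 2 gives

$$x_{(k,S)}=x^*+B^k(1/4,1/8)^T>x^*.$$

For $k=1$ we get $a_1^Tx_{(1,S)}=16/5$, so for $\gamma=3$ the matrix is not a $GSDD_1^+$ matrix. Moreover, for any fixed $k$ and $\gamma$ close enough to $5/2$, it fails even the schedule that makes $k$ sweeps and rescales at every opportunity.

The matrix used in [4, Example 2] to show that $GSDD_1\not\subseteq GSDD_1^+$ is SDD, so it has $N_1=\emptyset$. Example 1 shows that the non-inclusion also holds when $N_1\neq\emptyset$.

## 3. Relationships between two classes

We first change variables so that each rescaling becomes a subtraction.

**LEMMA 2.** *Let $C\ge0$ be a square matrix with zero diagonal. Let $\beta>0$ and $y^0>0$ satisfy $z^0:=(I-C)y^0-\beta>0$. Let $a\ge0$, $0<\gamma\le a^Ty^0$ and $Y=\operatorname{diag}(y^0)$. Then*

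$$M=\begin{pmatrix}\gamma&-a^TY\\-\beta&(I-C)Y\end{pmatrix} \tag{4}$$

*belongs to $\mathcal P^+$ and has $N_1=\{1\}$. Starting from $(y,z,\lambda)=(y^0,z^0,1)$, run a schedule $\sigma$ by the rules*

$$\text{sweep:}\qquad (y,z,\lambda)\mapsto(Cy+\lambda\beta,\ Cz,\ \lambda), \tag{5}$$

$$\text{rescaling:}\qquad (y,z,\lambda)\mapsto(y,\ z-e\beta,\ \lambda+e),\qquad e=\min_i z_i/\beta_i. \tag{6}$$

*At every step $z=(I-C)y-\lambda\beta\ge0$, and at the end $x_\sigma=\lambda^{-1}Y^{-1}y$. In particular, $M\in\mathcal C_\sigma$ if and only if $a^Ty/\lambda<\gamma$ at the end.*

*Proof.* The first row is not dominant, because $\gamma\le a^Ty^0$. In the other rows, the differences $|m_{ii}|-r_i(M)$ are the entries of $z^0$. We have $B=Y^{-1}CY$ and $b=Y^{-1}\beta>0$.

Both rules preserve the relation $z=(I-C)y-\lambda\beta\ge0$. If $x=\lambda^{-1}Y^{-1}y$, then

$$Jx=\lambda^{-1}Y^{-1}(Cy+\lambda\beta),\qquad \kappa(x)=\max_i\frac{\lambda\beta_i}{z_i+\lambda\beta_i}=\frac{\lambda}{\lambda+e}.$$

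The assertions follow by induction. □

We call $e$ in (6) the *increment*. If the matrix (4) passes at some point of $V$, then it is a nonsingular M-matrix by Theorem 1(i).

**THEOREM 2.** *Let $n\ge6$, and let $\sigma,\tau$ be schedules with $\sigma\not\preceq\tau$. Then some nonsingular M-matrix in $\mathcal P^+$ of order $n$ belongs to $\mathcal C_\sigma\setminus\mathcal C_\tau$. Hence, among matrices of any fixed order $n\ge6$, we have $\mathcal C_\sigma\subseteq\mathcal C_\tau$ if and only if $\sigma\preceq\tau$.*

*Proof.* Write $\sigma=(k,S)$ and $\tau=(l,T)$. For $\nu,\theta\in\{1/2,1/4\}$, let $C$ be the matrix of order $n-1$ whose nonzero entries are

$$C_{12}=C_{21}=\nu,\qquad C_{34}=C_{43}=\theta,\qquad C_{i1}=C_{i2}=\nu/4\quad(5\le i\le n-1).$$

Take $\beta=\mathbf 1$. Since $\rho(C)\le1/2$, any $z^0>0$ can be used in Lemma 2, with $y^0=(I-C)^{-1}(\mathbf 1+z^0)$. We always take $z_i^0=(z^0_1+z^0_2)/4$ for $i\ge5$, and the same relation holds after every sweep. So it suffices to follow the first four coordinates. A sweep acts by

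$$(z_1,z_2,z_3,z_4)\mapsto(\nu z_2,\nu z_1,\theta z_4,\theta z_3),$$

and a rescaling subtracts from each of them the number

$$e=\min\{z_1,z_2,z_3,z_4,(z_1+z_2)/4\}.$$

Let $a$ have entries $1-\theta$ in positions $3$ and $4$, and zeros elsewhere. Then

$$a^Ty/\lambda=2+F,\qquad F=(z_3+z_4)/\lambda .$$

It suffices to choose $\nu,\theta,z^0$ so that the final values satisfy $F(\sigma)<F(\tau)$. Indeed, we can then take $\gamma=2+F(\tau)$, which is at most $a^Ty^0$ because $x_\tau\le\mathbf 1$. There are two cases.

*Case 1: $k>l$.* Take $\nu=\theta=1/2$ and $(z_1^0,\dots,z_4^0)=(\varepsilon,\varepsilon,1,1)$. A rescaling lowers $z_1+z_2$ by $2e$, and a sweep does not raise it. So the increments of any schedule have sum at most $\varepsilon$. As $\varepsilon\to0$, we get $F(\sigma)\to2^{1-k}$ and $F(\tau)\to2^{1-l}$. Hence a small $\varepsilon$ works.

*Case 2: $S\not\sqsubseteq T$.* Let $S_0$ be the longest common initial segment of $S$ and $T$, and let $t=\min(S\setminus S_0)$. If $T\ne S_0$, let $t'=\min(T\setminus S_0)$. Then $p=t'-t\neq0$, and we choose $\nu,\theta$ with $\theta^p>\nu^p$. If $T=S_0$, any choice will do.

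We construct $z^0$ backwards. Require $(z_1,z_2,z_3,z_4)=(4,1,1,1)$ just before the rescaling of $\sigma$ at time $t$. A sweep can be undone, and this keeps the four coordinates positive. To undo a rescaling at a time in $S_0$, add $e=(z_1+z_2)/2$ to all four coordinates. The new value of $(z_1+z_2)/4$ is exactly $e$, and the four new coordinates exceed $e$. So the forward rescaling does subtract $e$. This determines $z^0>0$.

Under $\sigma$, the increment at time $t$ is $1$. From then on $z_3=z_4=0$, so $F(\sigma)=0$.

The schedule $\tau$ has the same increments at the times in $S_0$, and they leave $z_3,z_4$ positive. If $T=S_0$, this gives $F(\tau)>0$. Otherwise, just before the rescaling at time $t'$,

$$\{z_1,z_2\}=\{4\nu^p,\nu^p\},\qquad z_3=z_4=\theta^p>\nu^p .$$

The increment is $\nu^p$, so $z_3$ and $z_4$ remain positive. From then on one of $z_1,z_2$ is zero at every time, and all later increments vanish. Again $F(\tau)>0$.

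The last assertion of the theorem follows from Theorem 1(ii). □

By Remark 2, the theorem is false for $n=3$. We have not settled the orders $4$ and $5$.

## 4. Relationships among finitely many classes

Theorem 2 leaves open whether several tests together can imply that one of several others succeeds. To decide this, we show that rescalings can simulate a greedy procedure on a very general system of linear inequalities.

**DEFINITION 5.** Let $L\ge1$. A *budget* is a triple $(t,\alpha,\omega)$ with $t\in[0,L]$, $\alpha_0,\dots,\alpha_t>0$ and $\omega>0$. It stands for the inequality

$$\sum_{s=0}^t\alpha_se_s\le\omega, \tag{7}$$

and $t$ is called its *deadline*. A *budget system* $\Pi$ is a finite family of budgets in which every $t\in[0,L]$ occurs as a deadline.

For $S\subseteq[0,L]$, the *greedy vector* $e(S)=(e_0,\dots,e_L)$ is defined recursively by $e_u=0$ for $u\notin S$, and by

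$$e_u=\min_{(t,\alpha,\omega)\in\Pi,\ t\ge u}\ \frac1{\alpha_u}\Big(\omega-\sum_{s<u}\alpha_se_s\Big)\qquad\text{for } u\in S. \tag{8}$$

Its sum is denoted by $E(S)$.

Thus each coordinate in $S$ is raised in turn as far as the budgets allow. By induction, $e(S)$ is nonnegative and satisfies all the inequalities (7).

**LEMMA 3.** *Let $\Pi$ be a budget system. Let $g_0>g_1>\dots>g_L>0$ with $g_0>1$, and let $\delta>0$. There is a nonsingular M-matrix $M\in\mathcal P^+$ with $N_1=\{1\}$ and $c_1=m_{11}=1<r_1(M)$ such that, for every schedule $(k,S)$ with $k\le L$,*

$$\frac{g_k}{1+E(S)}\le a_1^Tx_{(k,S)}\le\frac{g_k+\delta}{1+E(S)}. \tag{9}$$

*Its order is $L+2+\sum_{(t,\alpha,\omega)\in\Pi}(t+1)$. For rational data it can be computed in polynomial time.*

*Proof.* Let $\bar\alpha$ be the largest coefficient $\alpha_s$ occurring in $\Pi$, and put

$$\bar E=\sum_{(t,\alpha,\omega)\in\Pi}\frac{\omega}{\alpha_t},\qquad H=\bar\alpha(1+\bar E),\qquad \theta=\frac{g_L}{2g_0},$$

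$$\Delta=\min\{g_0-g_1,\dots,g_{L-1}-g_L,\ g_L/2\},\qquad \eta=\frac{\min\{\theta\Delta/2,\ \delta,\ 1/4\}}{(L+1)(2+\bar E)}.$$

Every $t$ is a deadline, so $E(S)\le\bar E$ for all $S$.

*Step 1: the matrix.* We apply Lemma 2 with one cycle of indices and one path of indices for each budget. The cycle has indices $w_0,\dots,w_L$, with

$$C(w_i,w_{i+1})=1\ \ (i<L),\qquad C(w_L,w_0)=\theta,\qquad \beta(w_i)=\eta,\qquad y^0(w_i)=g_i.$$

Hence $z^0(w_i)\ge\Delta-\eta>0$. The path of a budget $(t,\alpha,\omega)$ has its own indices $v_0,\dots,v_t$, with

$$C(v_0,w_0)=\frac{2H}{\theta\Delta},\qquad C(v_s,v_{s-1})=1\ \ (s\ge1),\qquad\beta(v_s)=\alpha_s,$$

$$z^0(v_0)=\omega,\qquad z^0(v_s)=H\ \ (s\ge1).$$

The positive numbers $y^0(v_0),\dots,y^0(v_t)$ are determined in turn by $y^0=Cy^0+\beta+z^0$. All other entries of $C$ are zero. Let $a$ be the unit vector at $w_0$, and let $\gamma=1$, so that $\gamma<g_0=a^Ty^0$.

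*Step 2: the increments.* A sweep moves the entries of $z$ one step around the cycle, multiplying one of them by $\theta$. It also moves the entries one step along each path, discards the entry at $v_t$, and creates a new entry at $v_0$. We follow each entry as it moves.

Run a schedule $(k,S)$ with $k\le L$. We show by induction on $u\le k$ that the increment at time $u$ is $e_u=e_u(S)$, where the increment is read as $0$ if $u\notin S$. Put $\Sigma=\sum_{s<u}e_s$, so that $e_u\le\bar E-\Sigma$. Just before a possible rescaling at time $u$, there are three kinds of entries.

(a) An entry on the cycle has been multiplied by $\theta$ at most once, since $u\le L$. Its value is therefore at least

$$\theta(\Delta-\eta)-\eta\Sigma\ \ge\ \theta\Delta/2+\eta(1+\bar E-\Sigma).$$

So its ratio $z/\beta$ exceeds $e_u$, and it is still at least $\theta\Delta/2$ after $\eta e_u$ is subtracted.

(b) On the path of a budget with deadline $t\ge u$, the entry that started at $v_0$ is now at $v_u$. Its ratio $z/\beta$ is

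$$\frac{1}{\alpha_u}\Big(\omega-\sum_{s<u}\alpha_se_s\Big).$$

If $t<u$, this entry has been discarded.

(c) Every other entry on a path either started with value $H$, or was created with value at least $H$, by (a) at an earlier time. It has since lost at most $\bar\alpha\Sigma$. Its ratio $z/\beta$ is therefore at least $1+\bar E-\Sigma>e_u$.

If $u\in S$, the minimum of the ratios in (b) is $e_u$ by (8), and all the other ratios are larger. This completes the induction.

*Step 3: the test.* At the end, $\lambda=1+E(S)$. By (5), the final value of $y(w_0)$ is

$$g_k+\eta(\lambda_0+\dots+\lambda_{k-1}),$$

where $\lambda_u\in[1,1+\bar E]$ is the value of $\lambda$ during the sweep at time $u$. Since $\eta L(1+\bar E)\le\delta$, this proves (9).

Finally, solving $y=Cy+\beta$ on the cycle gives

$$a_1^Tx^*=\frac{\eta(L+1)}{1-\theta}<1 .$$

So $M$ passes at $x^*$ and is a nonsingular M-matrix. The assertions about its order and computation are clear from Step 1. □

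The next lemma shows that the totals $E(S)$ can be arranged in any order that increases along initial segments. For nonempty $S$, write $S^-=S\setminus\{\max S\}$.

**LEMMA 4.** *Let $\varrho$ be an integer-valued function on the subsets of $[0,L]$, with $\varrho(\emptyset)=0$ and $\varrho(S)>\varrho(S^-)$ for $S\ne\emptyset$. Then there is a budget system with*

$$E(S)=1-2^{-\varrho(S)}\qquad\text{for all } S\subseteq[0,L].$$

*Proof.* For $S\neq\emptyset$, put $f(S)=2^{-\varrho(S^-)}-2^{-\varrho(S)}$. Then

$$2^{-\varrho(S^-)-1}\le f(S)<2^{-\varrho(S^-)}. \tag{10}$$

Define $\hat e_s(S)=f(S\cap[0,s])$ for $s\in S$, and $\hat e_s(S)=0$ otherwise. The coordinates of $\hat e(S)$ have sum $1-2^{-\varrho(S)}$. We construct budgets for which $e(S)=\hat e(S)$.

Fix $S\ne\emptyset$ with $t=\max S$, and let $T\subseteq[0,t]$ with $T\ne S$. We claim that the restriction of $\hat e(T)$ to the coordinates in $S$ is lexicographically smaller than that of $\hat e(S)$.

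Let $u$ be the least element of the symmetric difference of $S$ and $T$. Let $s$ be the least element of $S$ with $s\ge u$; it exists because $t\in S$. The elements of $S$ below $s$ are below $u$, so the two vectors agree there. We compare them at $s$.

*Case 1: $s\notin T$.* Then $\hat e_s(T)=0<\hat e_s(S)$.

*Case 2: $s\in T$.* Then $u<s$ and $u\in T\setminus S$. Hence $S'=S\cap[0,s-1]$ is a proper initial segment of $T'=T\cap[0,s-1]$, and $\varrho(T')\ge\varrho(S')+1$. By (10),

$$\hat e_s(T)<2^{-\varrho(T')}\le2^{-\varrho(S')-1}\le\hat e_s(S).$$

This proves the claim.

Now put $\alpha_s=\xi^s$ for $s\in S$, and $\alpha_s=\xi^{t+1}$ for $s\in[0,t]\setminus S$. By the claim, for each $T\subseteq[0,t]$ with $T\ne S$, the polynomial

$$\sum_{s\le t}\alpha_s\big(\hat e_s(S)-\hat e_s(T)\big)$$

in $\xi$ has a positive lowest nonzero coefficient. Choose $\xi>0$ so small that all these polynomials are positive. Assign to $S$ the budget $(t,\alpha,\omega)$ with $\omega=\sum_{s\le t}\alpha_s\hat e_s(S)$.

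For any $T\subseteq[0,L]$, the coordinates $0,\dots,t$ of $\hat e(T)$ are those of $\hat e(T\cap[0,t])$. So every $\hat e(T)$ satisfies the budget of $S$, and $\hat e(S)$ satisfies it with equality. Let $\Pi$ consist of the budgets of all nonempty sets $S$.

We prove $e(S)=\hat e(S)$ by induction on $|S|$, the case $S=\emptyset$ being trivial. Let $t=\max S$. Below $t$, both vectors agree with $e(S^-)=\hat e(S^-)$, and above $t$ both vanish. Since $\hat e(S)$ satisfies all budgets, (8) gives $e_t(S)\ge\hat e_t(S)$. The budget of $S$ gives the reverse inequality. □

**THEOREM 3.** *A set $\mathcal I$ of schedules is the failure set of some matrix in $\mathcal P$ if and only if it is a finite nonempty down-set or the set of all schedules.*

*In both cases the matrix can be taken to be a nonsingular M-matrix in $\mathcal P^+$. If $\mathcal I$ is finite, it can be chosen with exactly one non-dominant row and with all off-diagonal entries negative, and so that every sufficiently close matrix has the same failure set.*

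*Proof.* Necessity is Theorem 1(iii). For the set of all schedules, take

$$M=\begin{pmatrix}2&-3&0\\0&2&-3\\-1&0&10\end{pmatrix}.$$

This is a nonsingular M-matrix, because $M(5,2,1)^T>0$. It fails every schedule, because $c_1=-1$.

Now let $\mathcal I$ be a finite nonempty down-set, and let $L$ be the least integer with $(L,\emptyset)\notin\mathcal I$. Then $L\ge1$, and no schedule with at least $L$ sweeps belongs to $\mathcal I$. For $S\subseteq[0,L]$, define

$$h(S)=\min\{k:\ (k,S')\text{ is a schedule outside }\mathcal I\text{ for some }S'\sqsubseteq S\}.$$

Then $h(\emptyset)=L$ and $0\le h(S)\le h(S^-)$. Since $\mathcal I$ is a down-set, a schedule $(k,S)$ with $k\le L$ lies outside $\mathcal I$ if and only if $h(S)\le k$.

Put

$$\varrho(S)=(L+2)(L-h(S))+|S|,\qquad R_k=(L+2)(L-k).$$

The function $\varrho$ satisfies the hypotheses of Lemma 4. Since $|S|\le L+1$, for $k\le L$ we have

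$$(k,S)\notin\mathcal I\quad\Longleftrightarrow\quad\varrho(S)\ge R_k. \tag{11}$$

Apply Lemma 3 to the budget system of Lemma 4, with

$$g_k=2-\tfrac32\,2^{-R_k},\qquad\delta=2^{-R_0-2}.$$

The sequence $g_k$ is strictly decreasing, with $g_0>1$ and $g_L=1/2$. Moreover,

$$1+E(S)-g_k=\tfrac32\,2^{-R_k}-2^{-\varrho(S)}.$$

This number is at least $2^{-R_k-1}>\delta$ if $\varrho(S)\ge R_k$, and it is negative otherwise. By (9) and (11), for every schedule $\sigma$ with at most $L$ sweeps,

$$a_1^Tx_\sigma<c_1\ \text{ if }\sigma\notin\mathcal I,\qquad a_1^Tx_\sigma>c_1\ \text{ if }\sigma\in\mathcal I. \tag{12}$$

In particular, $M$ passes $(L,\emptyset)$. By Theorem 1(ii), it passes every schedule with more than $L$ sweeps. Thus $\Phi(M)=\mathcal I$.

No row of $M$ has $|m_{ii}|=r_i(M)$, and $b>0$. So near $M$ the sets $N_1,N_2$ are constant, and each $x_\sigma$ is a continuous function of the entries. The finitely many strict inequalities (12) therefore persist, and so does the failure set. We may thus replace all zero off-diagonal entries by small negative numbers. The new matrix is a nonsingular M-matrix by Theorem 1(i). □

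**COROLLARY 1.** *Let $\mathcal A$ and $\mathcal B$ be finite nonempty sets of schedules. Then*

$$\bigcap_{\sigma\in\mathcal A}\mathcal C_\sigma\ \subseteq\ \bigcup_{\tau\in\mathcal B}\mathcal C_\tau$$

*if and only if $\sigma\preceq\tau$ for some $\sigma\in\mathcal A$ and $\tau\in\mathcal B$. The same holds if all classes are restricted to $\mathcal P^+$.*

*Proof.* Sufficiency is Theorem 1(ii). If there is no such pair, the down-set generated by $\mathcal B$ is finite, nonempty and disjoint from $\mathcal A$. By Theorem 3, it is the failure set of a matrix in $\mathcal P^+$. □

In Theorem 3 and Corollary 1 the order of the matrices is unrestricted. Our construction has order $O(L2^L)$.

**EXAMPLE 2.** On $\mathcal P^+$, the named classes satisfy

$$SDD_1\subset SDD_2\subset\cdots,\qquad SDD_1\subset GSDD_1,\qquad SDD_1\subset GSDD_1^+,\qquad N_2\text{-}SDD\subset GSDD_1^+.$$

By Corollary 1, every region of their Venn diagram that is compatible with these inclusions and involves finitely many classes is nonempty. For instance, for every $k\ge2$ there are

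- a matrix that is both $GSDD_1$ and $GSDD_1^+$, but neither $N_2$-$SDD$ nor $SDD_k$;
- a matrix that is both $N_2$-$SDD$ and $SDD_2$, but not $GSDD_1$;
- an $SDD_k$ matrix that is not $SDD_{k-1}$, $GSDD_1$ or $GSDD_1^+$.

## 5. Choice of a schedule and an infinity norm bound for the inverse

By Corollary 1, rescaling at every opportunity is not always the best use of $k\ge1$ sweeps, and no other fixed schedule is always best. It is also hard to adapt the schedule to the matrix. We use the NP-completeness of deciding whether a graph has an independent set of size at least $q$, which is the clique problem [5] for the complementary graph.

**THEOREM 4.** *Given a rational matrix $M\in\mathcal P^+$ of order $n$ and an integer $k\le n$, it is NP-complete to decide whether $M\in\mathcal C_{(k,S)}$ for some $S\subseteq[0,k]$. This remains true for nonsingular M-matrices with exactly one non-dominant row.*

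*Proof.* The rules (5) and (6) involve only the rows in $N_2$. So they compute $x_{(k,S)}$ for any $M\in\mathcal P^+$, with $C=B$, $\beta=b$ and $y^0=\mathbf 1$. Each of the at most $2k+1$ steps applies to $(y,z,\lambda)$ one of $|N_2|+1$ fixed rational linear maps. Hence all numbers have polynomial size, and the problem is in NP.

For hardness, take a graph on $[0,L]$ with $L\ge1$, and an integer $q\ge1$. Write $s\sim t$ for adjacency, and put

$$\varepsilon=\frac1{4(L+1)^3},\qquad \varepsilon'=(L+1)\varepsilon.$$

Use the following budgets with deadline $t$:

$$e_t+\varepsilon\sum_{u<t}e_u\le1\qquad\text{for each vertex } t,$$

$$e_t+e_s+\varepsilon\sum_{u<t}e_u\le1+\varepsilon'\qquad\text{for each edge } s\sim t \text{ with } s<t.$$

Fix $S$. All coordinates of $e(S)$ lie in $[0,1]$. If $e_0,\dots,e_u\in[0,1]$ and the later coordinates are zero, then every budget with deadline greater than $u$ holds strictly. So the minimum in (8) is attained at a budget with deadline $u$. For $u\in S$ this gives

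$$e_u=\min\{1,\ 1+\varepsilon'-p_u\}-\varepsilon\sum_{s<u}e_s,\qquad p_u=\max\{e_s:s<u,\ s\sim u\},$$

where an empty maximum is $0$. Hence $|e_u-(1-p_u)|\le\varepsilon'$.

Define $\chi_u=0$ for $u\notin S$, and $\chi_u=1-\max\{\chi_s:s<u,\ s\sim u\}$ for $u\in S$. Then $\chi$ is the indicator vector of an independent subset of $S$, and this subset is $S$ itself if $S$ is independent. By induction, $|e_u-\chi_u|\le(u+1)\varepsilon'$. Therefore

$$\Big|E(S)-\sum_u\chi_u\Big|\le(L+1)^2\varepsilon'=\frac14 .$$

Apply Lemma 3 with $g_i=q+\frac12+L-i$ and $\delta=\frac18$, and take $k=L$. If $S$ is an independent set of size at least $q$, then $1+E(S)\ge q+\frac34>g_L+\delta$, so $M\in\mathcal C_{(L,S)}$. If there is no such set, then $1+E(S)\le q+\frac14<g_L$ for every $S$, so $M$ fails every schedule with $L$ sweeps. □

The difficulty lies in the greedy choice of the scalars, and it disappears when they are chosen together. Put

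$$W_k=\operatorname{span}\{b,Bb,\dots,B^{k-1}b,\ B^k\mathbf 1\},\qquad W_0=\operatorname{span}\{\mathbf 1\}.$$

Let $\mathcal L_k$ be the class of matrices in $\mathcal P$ that pass at some $x\in V\cap W_k$. Let $U_k$ be the space of vectors $d\in\mathbb R^n$ that are constant on $N_1$ and whose restriction to $N_2$ lies in $W_k+\operatorname{span}\{\mathbf 1\}$.

We use Varah's bound [11] in its scaled form: if $d>0$ and $\mu(M)d>0$, then

$$\|M^{-1}\|_\infty\le\frac{\|d\|_\infty}{\min_i(\mu(M)d)_i}. \tag{13}$$

**THEOREM 5.** *The class $\mathcal L_k$ consists of H-matrices and contains $\mathcal C_{(k,S)}$ for every $S\subseteq[0,k]$. Membership is decided by one linear program with $k+2$ unknowns and $n$ inequalities. For $M\in\mathcal L_k$,*

$$\|M^{-1}\|_\infty\le\Gamma_k(M):=\min\{\|d\|_\infty:\ d\in U_k,\ d\ge0,\ \mu(M)d\ge\mathbf 1\}.$$

*For $GSDD_1$ and $GSDD_1^+$ matrices in $\mathcal P$, the number $\Gamma_1(M)$ is at most the respective bound in [4, Theorems 5 and 6], the first of which is from [3], for every admissible value of its parameter.*

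*Proof.* The first assertion is Theorem 1(i). We have $\mathbf 1\in W_0$, $J(V\cap W_t)\subseteq V\cap W_{t+1}$ and $K(V\cap W_t)\subseteq V\cap W_t$. Hence $x_{(k,S)}\in V\cap W_k$, which gives the inclusion.

To decide membership, maximize $s$ subject to

$$x\in W_k,\qquad (I-B)x\ge b,\qquad a_j^Tx+s\le c_j\quad(j\in N_1).$$

Then $M\in\mathcal L_k$ exactly when the maximum is positive.

For $M\in\mathcal L_k$, the vector $d$ in the proof of Theorem 1(i) lies in $U_k$, and a multiple of it is feasible for $\Gamma_k(M)$. Every feasible vector is positive, so (13) gives the bound.

The two earlier bounds are instances of (13). Listing the coordinates in $N_1$ first, they use the vectors $(\varepsilon\mathbf 1,\,J\mathbf 1)$ and $(\mathbf 1,\,KJK\mathbf 1+\varepsilon\mathbf 1)$. Both lie in $U_1$, and each becomes feasible for $\Gamma_1(M)$ after division by $\min_i(\mu(M)d)_i$. □

**EXAMPLE 3.** The class $\mathcal L_1$ is not contained in any finite union of the classes $\mathcal C_\sigma$. For $3<\gamma\le8$, consider

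$$M_2=\begin{pmatrix}\gamma&-4&-4\\-2&8&-4\\-1&-4&8\end{pmatrix}.$$

Here $b=(1/4,1/8)^T$ and $B\mathbf 1=(1/2,1/2)^T$, so $W_1=\mathbb R^2$. Since $x^*=(5/12,1/3)^T$ and $a_1^Tx^*=3$, we have $M_2\in\mathcal L_1$.

Before the first rescaling, the residual $(I-B)x-b$ is proportional to $(2,3)^T$ or $(3,2)^T$, and never to $b$. So the first rescaling leaves it nonzero. By Remark 2 and the invertibility of $B$, it stays nonzero. Hence $a_1^Tx_\sigma>3$ for every $\sigma$, and $M_2$ fails any given finite set of schedules when $\gamma$ is close enough to $3$.

In particular, $a_1^TKJ\mathbf 1=22/7$ and $a_1^TKJK\mathbf 1=7/2$. So for $3<\gamma\le22/7$, the matrix $M_2$ belongs to $\mathcal L_1$ but is neither $GSDD_1$ nor $GSDD_1^+$.

## Conclusions

On $\mathcal P^+$, the $N_2$-$SDD$, $SDD_k$, $GSDD_1$ and $GSDD_1^+$ classes belong to one family indexed by schedules of sweeps and rescalings. One schedule is always at least as strong as another exactly when it has at least as many sweeps and extends the other's list of rescaling times at the end. This rule accounts for every inclusion between finite intersections and finite unions of the classes. Finding a successful schedule with a given number of sweeps is NP-hard, while the larger class $\mathcal L_k$ is recognized by linear programming. It remains open whether Theorem 2 holds in orders $4$ and $5$.
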